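\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}

\title{Global finite-time output feedback control of open channel flow\\ in the nonlinear diffusive wave model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

We construct a feedback law for the nonlinear diffusive wave model of a uniformly sloping channel with Manning-type friction and a downstream weir. The law is time-periodic and has memory. It measures only the discharge over the weir, and it keeps the inflow within any small tolerance $\eps$ of the nominal value. From every bounded nonnegative initial depth, the closed loop reaches the nominal steady flow exactly in finite time, and the largest discharge deviation never exceeds its initial value. Solutions from dry or discontinuous data are understood as $L^1$ limits of strong solutions. The settling time is bounded over all initial depths if and only if the weir law satisfies $\int^\infty dY/W(Y)<\infty$, as the usual $3/2$-power law does. In that case it exceeds the least time achievable by any input with the same tolerance by at most a constant, independent of the initial depth and of $\eps$.

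\section{Introduction}

A canal that has been flooded or drained has to be returned to its operating point. Such a disturbance is far outside the range of a linear model. Moreover, the upstream gate has limited authority, the only gauge may be at the downstream end, and the correction must not push water over the banks. In this paper we solve the regulation problem under all of these restrictions.

Huo and Malek \cite{HM}, building on the feedforward design of \cite{Rabbani}, stabilize the Hayami model with a downstream weir by backstepping. Their main result is an estimate $\Gamma(t)\le R\,\Gamma(0)e^{-\mu t}$ for a squared $H^1$-type norm $\Gamma$ of the discharge deviation, with a rate $\mu$ limited by the channel parameters. The plant is linear, the whole discharge profile is measured, the input is unconstrained, and a bound on the water level is left to be proved. We treat the nonlinear equation whose linearization is the Hayami model. We replace exponential decay by exact arrival in finite time, using one measurement and a constrained input, and we bound the water level explicitly. For the usual weir law the worst-case settling time is $\lambda_1^{-1}\ln(1/\eps)+O(1)$, where $\lambda_1$ is the slowest decay rate of the linearized channel. No input with tolerance $\eps$ can improve on this by more than a constant.

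The closest earlier results concern finite-time stabilization of other parabolic equations. For linear equations in one dimension, Coron and Nguyen \cite{CN} use time-periodic state feedback, and Steeves, Krstic and Vazquez \cite{SKV} use output feedback with unbounded gains. Xiang, Xiao and Zhang \cite{XXZ} treat the Allen--Cahn equation by boundary state feedback, for small data. Coron and Xiang \cite{CX} obtain a global result for the viscous Burgers equation with state feedback and three unconstrained controls. For quasilinear equations, Belhadjoudja et al.\ \cite{BMWK} prove exponential stabilization with an estimated region of attraction. Our equation is quasilinear, degenerate where the bed is dry, and singular where the surface is level. We know of no earlier global finite-time stabilization result for it, even with state feedback and no constraints.

Several of our tools are borrowed. The linear step is the moment method of Fattorini and Russell \cite{FR}, with the bounds of \cite{CMV}. Repeating a linear control on shrinking intervals to absorb a nonlinearity goes back to Liu, Takahashi and Tucsnak \cite{LTT}; see also \cite{Marbach}, and \cite{CN} for periodic feedback built from such intervals. Letting the system dissipate before applying a small control is used for open-loop constrained control in \cite{PZ,NC}. Solutions are constructed by implicit time steps and $L^1$ contraction, in the manner of \cite{CL}; see \cite{ASD,BDV} for other existence results on the diffusive wave equation. What we add are estimates that are uniform from a dry bed to an arbitrarily large flood, a nonlinear observability inequality at the weir that allows finite-time convergence without overshoot, and the comparison with the minimal time.

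We first describe the plant and its linearization, and then build the controller. The stability section states and proves the two main theorems. Examples follow, including the plant of \cite{HM}. Well-posedness is proved in the Appendix.

\section{Problem formulation}

This section gives the model, the notion of solution, and the linear system on which the design is based.

\subsection{The physical model}

Consider a rectangular channel with constant bed slope $S_b>0$, depth $Y(x,t)$ and discharge $Q(x,t)$. We use dimensionless variables in which its length and width equal one. Dropping the inertial terms from the Saint-Venant equations gives the diffusive wave model
\begin{align}
Y_t+Q_x&=0, \label{eq:mass}\\
Y_x&=S_b-S_f(Y,Q),\qquad S_f(Y,Q)=\frac{Q|Q|}{K(Y)^2}, \label{eq:mom}\\
Q(0,t)&=U(t),\qquad Q(1,t)=W(Y(1,t)). \label{eq:bc}
\end{align}
Here $U$ is the input, $K$ is the conveyance and $W$ is the weir law. We assume throughout:
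\begin{itemize}
\item[(A1)] $K$ is smooth and positive on $(0,\infty)$, and $1<YK'(Y)/K(Y)\le N$ for some constant $N$.
\item[(A2)] $W$ is continuous and unbounded, vanishes for $Y\le Y_c$, where $Y_c>0$ is the crest height, and is smooth with $W'>0$ for $Y>Y_c$.
\end{itemize}
We fix a nominal discharge $Q_0>0$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $K$, $W$, $S_b$ and $Q_0$.

For a positive continuous function $f$ on $[0,1]$, let $H[f]$ be the depth profile that carries the discharge $f$:
\[
H'=S_b-S_f(H,f),\qquad W(H(1))=f(1).
\]
Integrated backward from $x=1$, the solution stays positive because $K(0+)=0$, and it grows at most linearly. By ODE comparison, $H[f]$ is nondecreasing in $f$. For a constant $a>0$ we write $H_a$. This is the steady state with inflow $a$. It lies between $W^{-1}(a)$ and $K^{-1}(a/\sqrt{S_b})$, so $\min H_a\to\infty$ as $a\to\infty$. The variational equation gives $\partial_aH_a>0$.

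The target is $Y_*=H_{Q_0}$, and we put
\[
z=Y-Y_*,\qquad q=Q-Q_0,\qquad u=U-Q_0,\qquad y(t)=q(1,t).
\]
Only $y$ is measured.

A profile $Y(x)$ is called \emph{wet} if it is positive and Lipschitz on $[0,1]$. By \eqref{eq:mom}, its discharge is
\[
Q[Y]=K(Y)\sgn(S_b-Y_x)|S_b-Y_x|^{1/2}.
\]
We measure its distance from the target by the largest discharge deviation,
\[
\rho(Y)=\max\big\{\|Q[Y]-Q_0\|_\infty,\ |W(Y(1))-Q_0|\big\}.
\]
We set $\rho=\infty$ for other profiles and write $\rho(t)=\rho(Y(\cdot,t))$. ODE comparison shows that
\begin{equation}\label{eq:zrho}
\rho(Y)=r\le Q_0/2\quad\Longrightarrow\quad H_{Q_0-r}\le Y\le H_{Q_0+r}\quad\text{and}\quad \|z\|_\infty+\|z_x\|_\infty\le Cr.
\end{equation}

\subsection{Solutions}

An \emph{input} is a measurable function $U$ with values in a compact subset of $(0,\infty)$. A \emph{strong solution} is a continuous positive function $Y$ that satisfies \eqref{eq:mass}--\eqref{eq:bc} almost everywhere and has, on bounded time intervals,
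\[
Y_x\in L^\infty,\qquad Y_t\in L^2,\qquad Q=Q[Y]\in L^2_tH^1_x .
\]
By \eqref{eq:mom} it lies in $L^2_tH^2_x$, and so it is continuous in time with values in $H^1$.

We also need barriers. Let $g\ge0$ be continuous with $g_t\in L^1$. Suppose that for almost every $t$ it is $C^1$ in $x$ where it is positive, and that $Q[g]$, set to zero where $g=0$, is absolutely continuous in $x$. We call $g$ a \emph{subsolution} if
\[
g_t+Q[g]_x\le0,\qquad Q[g](0,t)\le U(t),\qquad Q[g](1,t)\ge W(g(1,t)).
\]
We call it a \emph{supersolution} if it is positive and the reverse inequalities hold.

\begin{proposition}\label{prop:wp}
For a wet initial depth $Y_0$ and a Lipschitz input there is a unique global strong solution. Moreover:
\begin{enumerate}
\item[(i)] Any two strong solutions satisfy
\begin{equation}\label{eq:contr}
\int_0^1(Y-\tilde Y)_+(x,t)\,dx+\int_0^t(y-\tilde y)_+\,ds\le\int_0^1(Y_0-\tilde Y_0)_+\,dx+\int_0^t(U-\tilde U)_+\,ds .
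\end{equation}
\item[(ii)] A subsolution that starts below $Y$ stays below it, and a supersolution that starts above $Y$ stays above it.
\item[(iii)] If $Q[Y_0]$, $W(Y_0(1))$ and $U$ take values in an interval $[a_-,a_+]$, then so do $Q[Y(\cdot,t)]$ and $W(Y(1,t))$ for every $t$. In particular,
\begin{equation}\label{eq:maxp}
\rho(t)\le\max\Big\{\rho(s),\ \sup_{[s,t]}|u|\Big\},\qquad s\le t.
\end{equation}
\end{enumerate}
\end{proposition}

By \eqref{eq:contr}, the map $(Y_0,U)\mapsto(Y,y)\in C([0,\infty);L^1)\times L^1_{\rm loc}$ has a unique $L^1$-continuous extension to all bounded measurable $Y_0\ge0$ and all inputs. \emph{This extension is what we call the solution.} It is causal, it can be restarted at any time, and it satisfies \eqref{eq:contr}. Hence ordered data and inputs give ordered depths and outputs, and comparison with a large $H_a$ shows that $Y$ and $y$ are bounded. If $U$ is Lipschitz, the solution is strong from any time at which it is wet.

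The condition $a_-\le Q[Y]\le a_+$ can be written as $S_b-S_f(Y,a_+)\le Y_x\le S_b-S_f(Y,a_-)$. Thus bounds on the discharge, and on $\rho$, pass to positive uniform limits.

\subsection{The linearized system}

Let $\alpha(x)=-\partial_YS_f(Y_*,Q_0)$, $\beta(x)=\partial_QS_f(Y_*,Q_0)$ and $b=W'(Y_*(1))$. All three are positive. The linearization at $Y_*$ is
\begin{equation}\label{eq:lin}
z_t+q_x=0,\qquad z_x=\alpha z-\beta q,\qquad q(0,t)=u(t),\qquad y(t)=q(1,t)=bz(1,t).
\end{equation}
Put $\omega(x)=\exp(-\int_0^x\alpha)$, $\langle f,g\rangle=\int_0^1\omega fg\,dx$ and $\|f\|^2=\langle f,f\rangle$. If $w_t+p_x=0$ and $f\in H^1$, integration by parts gives
\begin{equation}\label{eq:ibp}
\langle w_t,f\rangle=\int_0^1\omega\,(f_x-\alpha f)\,p\,dx-\omega(1)f(1)p(1)+f(0)p(0).
\end{equation}
The weak form of \eqref{eq:lin} is therefore $\langle z_t,f\rangle+\fa(z,f)=uf(0)$, where
\[
\fa(f,g)=\int_0^1\frac{\omega}{\beta}(f_x-\alpha f)(g_x-\alpha g)\,dx+b\,\omega(1)f(1)g(1).
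\]
This form is symmetric and coercive on $H^1$. In the variable $v=\omega f$, its eigenvalue problem is the regular Sturm--Liouville problem
\[
-\Big(\frac{v'}{\omega\beta}\Big)'=\frac{\lambda}{\omega}\,v,\qquad v'(0)=0,\qquad v'(1)+b\beta(1)v(1)=0 .
\]
We use the following classical facts \cite[Chapters V, VI]{CH}. The eigenvalues $0<\lambda_1<\lambda_2<\cdots$ are simple, and $\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}$ has a positive limit. The eigenfunctions $\phi_k$ of $\fa$ form an orthonormal basis, with $\phi_1>0$ and $|\phi_k(0)|,|\phi_k(1)|\ge c$.

Now take a strong solution of the nonlinear system with $\rho\le Q_0/2$. Taylor's formula gives $z_x=\alpha z-\beta q+O(z^2+q^2)$ and $y=bz(1)+O(z(1)^2)$. Also $|q|\le C(|z|+|z_x|)$, since $Q\ge Q_0/2$. By \eqref{eq:zrho} and \eqref{eq:ibp},
\begin{equation}\label{eq:rem}
\begin{gathered}
\langle z_t,f\rangle+\fa(z,f)=uf(0)+R(f),\qquad |y-bz(1)|\le C\rho^2,\\
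|R(f)|\le C\rho\|z\|_{H^1}\|f\|_{H^1}\le C\rho^2\|f\|_{H^1}.
\end{gathered}
\end{equation}

\section{Controller design}

We first find a linear operator that turns a short record of $y$ into an input that brings \eqref{eq:lin} to rest. The controller applies such operators on shrinking intervals, with a limit on their amplitude. We write $\|u\|_{C^1}=\sup|u|+\sup|\dot u|$.

\subsection{A single stage}

We use the following result \cite[Theorem 2.1, after reversing time]{CMV}. If $\lambda_k\ge0$ and $\inf_k(\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k})>0$, then for $0<\tau\le1$ there are $\theta_k\in L^2(0,\tau)$ with
\[
\int_0^\tau\theta_k(t)e^{-\lambda_jt}\,dt=\delta_{jk},\qquad \|\theta_k\|_{L^2}\le e^{C\sqrt{\lambda_k}+C/\tau},
\]
where $C$ is independent of $k$ and $\tau$.

Let $\chi\ge0$ be smooth and supported in $(0,\tau)$, with integral one and $\|\chi\|_{C^1}\le C/\tau^2$. Extend $\theta_k$ by zero and put $\eta_k=(\chi*\theta_k)/\int\chi(t)e^{-\lambda_kt}dt$. The functions $\eta_k$ are smooth, are supported in $[0,2\tau]$, and satisfy $\int\eta_ke^{-\lambda_jt}dt=\delta_{jk}$. Define
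\begin{equation}\label{eq:K}
(\cK_\tau y)(t)=-\sum_{k\ge1}\frac{e^{-3\lambda_k\tau}\,\eta_k(3\tau-t)}{b\,\phi_k(0)\phi_k(1)}\int_0^\tau\theta_k(s)y(s)\,ds .
\end{equation}
This function depends only on $y|_{(0,\tau)}$ and vanishes outside $[\tau,3\tau]$.

\begin{lemma}\label{lem:lin}
There is $c_1>0$ such that $\|\cK_\tau y\|_{C^1}\le e^{c_1/\tau}\|y\|_{L^2(0,\tau)}$ for $0<\tau\le1$. For every initial state in $L^2$, the solution of \eqref{eq:lin} with $u=\cK_\tau y$ vanishes for $t\ge3\tau$.
\end{lemma}

\begin{proof}
Since $\int\chi e^{-\lambda_kt}dt\ge e^{-\lambda_k\tau}$, the $k$th term of \eqref{eq:K} has $C^1$ norm at most
\[
C\tau^{-2}e^{-2\lambda_k\tau+C\sqrt{\lambda_k}+C/\tau}\|y\|_{L^2(0,\tau)}\le e^{C'/\tau}e^{-\lambda_k\tau}\|y\|_{L^2(0,\tau)}.
\]
Summing over $k$ gives the bound. The modes $z_k=\langle z,\phi_k\rangle$ obey $\dot z_k=-\lambda_kz_k+\phi_k(0)u$. On $(0,\tau)$ we have $y=b\sum_kz_k(0)\phi_k(1)e^{-\lambda_kt}$ in $L^2$, so $\int\theta_ky=b\phi_k(1)z_k(0)$. Hence $\phi_j(0)\int u(t)e^{\lambda_jt}dt=-z_j(0)$, which says that $z_j(3\tau)=0$.
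\end{proof}

A \emph{stage} with parameters $\tau$ and $\kappa\in[0,1]$ is a time interval of length $4\tau$ on which $u=\kappa\,\cK_\tau y$, with time counted from the start of the interval.

\subsection{The control law}

Let $0<\eps<Q_0/2$. The period $P\ge3$ will be fixed in Lemma \ref{lem:period}, independently of $\eps$. Put
\[
s_n=1-\frac1n,\qquad \tau_n=\frac{s_{n+1}-s_n}{4}=\frac{1}{4n(n+1)},\qquad n\ge1 .
\]
In each period $[jP,(j+1)P]$, $j\ge0$, with time counted from $jP$, the controller does the following.
\begin{enumerate}
\item It holds $u=0$ on $[0,P-1]$ and records
\[
m=\Big(\frac12\int_0^2y(t)^2\,dt\Big)^{1/2}.
\]
\item For $n=1,2,\dots$ it runs a stage on $[P-1+s_n,\,P-1+s_{n+1}]$ with parameters $\tau_n$ and $\kappa_n$. Here $\kappa_n$ is the largest number in $[0,1]$ such that
\begin{equation}\label{eq:clip}
\kappa_n\|\cK_{\tau_n}y\|_{C^1}\le2^{-n}\min\{\eps,m\}.
\end{equation}
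\end{enumerate}
Each piece of the input is determined by earlier measurements, so the closed-loop solution exists and is unique by induction. By \eqref{eq:clip}, $u$ and $\dot u$ tend to zero where the stages accumulate. Thus, whatever signal the controller receives, $u$ is $C^1$ and
\begin{equation}\label{eq:ubound}
\|u\|_{C^1}\le\tfrac12\min\{\eps,m\}\quad\text{on each period.}
\end{equation}

\section{Stability analysis}

Let $T_\eps(Y_0)$ be the first time after which the closed loop has $Y=Y_*$ and $Q=Q_0$ for good. Let $T_\eps^{\min}(Y_0)$ be the infimum of the times at which some measurable input with $|u|\le\eps$, chosen with full knowledge of $Y_0$, achieves $Y=Y_*$. Finally, put
\[
\Theta=\Theta(Y_0)=1+\int_0^{\|Y_0\|_\infty}\frac{dY}{1+W(Y)} .
\]

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). There are $P$, $\eps_0$ and $C$, depending only on $K$, $W$, $S_b$ and $Q_0$, such that the following holds for $0<\eps\le\eps_0$ and every bounded measurable $Y_0\ge0$.
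\begin{enumerate}
\item[(a)] The closed loop has a unique solution, and $|U-Q_0|+|\dot U|\le\eps$.
\item[(b)] The settling time is finite, with
\[
T_\eps(Y_0)\le\frac1{\lambda_1}\ln\frac1\eps+C\,\Theta(Y_0)\qquad\text{and}\qquad T_\eps(Y_0)\le T_\eps^{\min}(Y_0)+C\,\Theta(Y_0).
\]
\item[(c)] For all $t\ge0$ we have $\rho(t)\le\rho(0)$. If $Y_0\le H_a$ with $a\ge Q_0+\eps$, then $Y\le H_a$ for all time. If $H_{Q_0-d}\le Y_0\le H_{Q_0+d}$ with $0\le d<Q_0$, then $Y$ obeys the same two bounds for all time.
\item[(d)] If the controller receives $y+\nu$ in place of $y$, with $\nu$ bounded and measurable, then $\limsup_{t\to\infty}\|z(t)\|_\infty\le C\|\nu\|_\infty$. This remains true if the operators $\cK_\tau$ were computed for a different channel.
\end{enumerate}
\end{theorem}

The second theorem gives limits that no controller can pass.

\begin{theorem}\label{thm:lower}
Assume (A1) and (A2).
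\begin{enumerate}
\item[(a)] Let $Y_0\ge0$ be bounded, with $Y_0\ge H_a$ for some $a>Q_0$ or $Y_0\le H_a$ for some $a\in(0,Q_0)$. Then $T_\eps^{\min}(Y_0)\ge\lambda_1^{-1}\ln(1/\eps)-C(Y_0)$ for $0<\eps\le\eps_0$, where $C(Y_0)$ is independent of $\eps$.
\item[(b)] If $\int^\infty dY/W(Y)=\infty$, then the infimum over all inputs of the time needed to bring $H_a$ to $Y_*$ tends to infinity with $a$.
\end{enumerate}
\end{theorem}

It follows that $\bar T_\eps=\sup_{Y_0}T_\eps(Y_0)$ is finite exactly when $\int^\infty dY/W<\infty$. In that case $\Theta$ is bounded, $\bar T_\eps=\lambda_1^{-1}\ln(1/\eps)+O(1)$, and
\[
\rho(t)\le e^{\mu\bar T_\eps}\rho(0)\,e^{-\mu t}\qquad\text{for every }\mu>0 .
\]
This is the counterpart of the estimate of \cite{HM} in the maximum norm. It holds globally for the nonlinear plant, and one controller gives every rate.

\subsection{Large initial data}

\begin{lemma}\label{lem:global}
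There are constants $0<a_0\le Q_0/2$, $a_1\ge3Q_0/2$ and $\sigma>0$ with the following property. Let $\cB=\{Y:H_{a_0}\le Y\le H_{a_1}\}$. If $0\le\eps\le Q_0/2$ and $|u|\le\eps$, then $\cB$ is invariant, and for $t\ge T_0=C\Theta$,
\[
Y(t)\in\cB,\qquad \|z(t)\|_\infty\le C\big(\eps+e^{-\sigma(t-T_0)}\big),\qquad |y(t)|\le\eps+Ce^{-\sigma(t-T_0)}\ \text{ a.e.}
\]
\end{lemma}

\begin{proof}
Since $a_0\le U\le a_1$, each of the bounds $Y\ge H_{a_0}$ and $Y\le H_{a_1}$ persists once it holds. By approximation it suffices to treat strong solutions.

\emph{Step 1: lowering a flood.} For $A\ge A_0$ put $v=\gamma\min\{W(A),A^{3/2}\}$ and $s=v/K(A)$. By (A1), $K(A)\ge K(1)A$ for $A\ge1$. We can therefore fix $\gamma>0$ so small that $s^2\le A/(16N)$ and $3^Ne\gamma\le1$. We then fix $A_0\ge\max\{1,4S_b\}$ so large that $v\ge3Q_0/2$. Consider
\[
g=2A+S_bx+\frac{s^2}{2}(e^2-e^{2x})-\frac{vt}{2},\qquad 0\le t\le\frac{2A}{v}.
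\]
We have $A\le g\le3A$ and $Q[g]=sK(g)e^x$. By (A1),
\[
U\le v\le Q[g]\le3^Nev\le W(g),\qquad Q[g]_x\ge Q[g]\Big(1-\frac{Ns^2e^2}{A}\Big)\ge\frac v2=-g_t .
\]
So $g$ is a supersolution. It starts above $2A$ and ends below $3A/2$.

Let $A_j=(4/3)^jA_0$, and let $J\ge0$ be the least index with $2A_J\ge\|Y_0\|_\infty$. If $J\ge1$, then $A_J\le\|Y_0\|_\infty$. Using the barrier with $A=A_J,\dots,A_1$ in turn gives $Y\le2A_0$ after a time at most
\[
C\sum_{j=1}^J\Big(A_j^{-1/2}+\frac{A_j}{W(A_j)}\Big)\le C+C\int_{A_0}^{A_J}\frac{dY}{W(Y)}\le C\Theta .
\]
Choose $a_1\ge3Q_0/2$ with $H_{a_1}\ge2A_0$.

\emph{Step 2: wetting the bed.} We use the classical monoclinal travelling wave. Fix $g_1\in(0,Y_c]$ with $K(g_1)\sqrt{S_b}\le Q_0/2$, and now let $v=K(g_1)\sqrt{S_b}/g_1$. By (A1), the smooth function $F(r)=v^2r^2/K(r)^2-S_b$ is strictly decreasing, and $F(g_1)=0$. Hence
\[
\int_0^{G(\xi)}\frac{dr}{F(r)}=\max\{\xi,0\}
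\]
defines an absolutely continuous, nondecreasing function $G:\mathbb R\to[0,g_1)$. The function $g=G(vt-x)$ vanishes at $t=0$ and has $Q[g]=vg$. It solves \eqref{eq:mass}, with $0\le Q[g]\le Q_0/2$ and $W(g)=0$. So it is a subsolution, and $Y\ge g_0:=G(1)>0$ at time $2/v$.

\emph{Step 3: filling past the crest.} Let $a_0=K(g_0)\sqrt{S_b}/2$. For $g_0\le s\le W^{-1}(a_0)$, let $g^s$ solve
\[
g_x=S_b-S_f\big(g,a_0(2-x)\big),\qquad g(1)=s .
\]
The constant profile $g_0$ has discharge $2a_0$. By ODE comparison, $g^s\le g_0$ at the first value of $s$, and $g^s\ge H_{a_0}$ at the last. Also
\[
Q[g^s]_x=-a_0,\qquad Q[g^s](0)=2a_0\le U,\qquad Q[g^s](1)=a_0\ge W(s).
\]
Since $\partial_sg^s$ is bounded, increasing $s$ at a small constant speed gives a subsolution. Thus $Y\ge H_{a_0}$ after a fixed time. With Step 1, $Y(t)\in\cB$ for $t\ge T_0=C\Theta$.

\emph{Step 4: approach to the target.} Fix $s_0$ with $Q_0e^{s_0}\ge a_1$ and $Q_0e^{-s_0}\le a_0$. Put
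\[
g^\pm=H\big[(Q_0\pm\eps)e^{\pm s(1+x)}\big],\qquad s=s_0e^{-\sigma(t-T_0)} .
\]
These profiles enclose $\cB$ at time $T_0$. They satisfy the weir condition, and $Q[g^-](0)\le U\le Q[g^+](0)$. Uniformly in $\eps$, we have $\pm Q[g^\pm]_x\ge cs$ and $|g^\pm_t|\le C\sigma s$. For small $\sigma$ they are a supersolution and a subsolution, so $g^-\le Y\le g^+$. This gives the bounds on $z$ and $y$.
\end{proof}

\subsection{Energy estimates}

Let $Y$ and $\tilde Y$ be strong solutions in $\cB$, where $\tilde Y$ has input $Q_0$ and $\rho(\tilde Y)\le Q_0/2$. No bound on the discharge of $Y$ is assumed. Put $w=Y-\tilde Y$ and $p=Q-\tilde Q$. Subtracting the two copies of \eqref{eq:mom} gives $w_x=\hat\alpha w-\hat\beta p$, where
\[
\hat\alpha=-\int_0^1\partial_YS_f(\tilde Y+rw,\tilde Q)\,dr,\qquad \hat\beta=\int_0^1\partial_QS_f(Y,\tilde Q+rp)\,dr .
\]
The quantity $K(Y)^2\hat\beta=(Q|Q|-\tilde Q^2)/(Q-\tilde Q)$ lies between $(|Q|+\tilde Q)/2$ and $|Q|+\tilde Q$. Hence
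\[
c(1+|p|)\le\hat\beta\le C(1+|p|),\qquad |\hat\alpha-\alpha|\le C\big(\|z\|_\infty+\rho(\tilde Y)\big).
\]
Taking $f=w$ in \eqref{eq:ibp} gives
\begin{equation}\label{eq:diff}
\frac12\frac{d}{dt}\|w\|^2+D=\int_0^1\omega(\hat\alpha-\alpha)wp\,dx+u\,w(0),\qquad D=\int_0^1\omega\hat\beta p^2dx+\omega(1)w(1)p(1).
\end{equation}
On $\cB$ the depth at the weir stays in a compact subset of $(Y_c,\infty)$. So $D$ is comparable to $\int(p^2+|p|^3)dx+w(1)^2$.

We need a second functional. With $S=S_b-Y_x$, let
\[
E(Y)=\int_0^1\Phi(Y,S)\,dx+\int_{Y_*(1)}^{Y(1)}(W(r)-Q_0)\,dr,\qquad
\Phi(Y,S)=\frac23K(Y)|S|^{3/2}-Q_0S+\frac{Q_0^3}{3K(Y)^2}.
\]
The function $\Phi$ is $C^1$, and it is convex in $S$. In terms of $Q=Q[Y]$,
\[
\Phi=\frac{2|Q|^3-3Q_0Q|Q|+Q_0^3}{3K^2},\qquad \Phi_S=q,\qquad \Phi_Y=\frac{2K'}{3K^3}\big(|Q|^3-Q_0^3\big).
\]
For $Q\ge0$ the first numerator equals $q^2(2Q+Q_0)$, and for $Q<0$ all its terms are positive. Thus $E\ge0$, and on $\cB$ it is comparable to $\int(q^2+|q|^3)dx+z(1)^2$.

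Let $Y$ be a wet profile with $q\in H^1$ and $Q(1)=W(Y(1))$. Let $\hat Y$ be any wet profile, and put $\hat S=S_b-\hat Y_x$. Convexity gives $\Phi(Y,S)-\Phi(Y,\hat S)\le-q\,(Y-\hat Y)_x$. The difference of the two weir terms in $E$ is at most $q(1)(Y-\hat Y)(1)$. After integration by parts the terms at $x=1$ cancel, and
\begin{equation}\label{eq:static}
E(Y)-E(\hat Y)\le\int_0^1q_x(Y-\hat Y)\,dx+q(0)(Y-\hat Y)(0)+\int_0^1\big(\Phi(Y,\hat S)-\Phi(\hat Y,\hat S)\big)dx .
\end{equation}

\begin{lemma}\label{lem:smooth}
There is $c_0>0$ such that, if $0<\tau\le1$, $u=0$ on $[0,\tau]$, $Y(0)\in\cB$ and $\|z(0)\|^2<c_0\tau$, then $\rho(\tau)\le C\|z(0)\|/\tau$.
\end{lemma}

\begin{proof}
Assume first that $Y(0)$ is wet. In \eqref{eq:diff} take $\tilde Y=Y_*$. Then $D$ is comparable to $E$, and the right side is at most $C\|z\|D^{1/2}$. Gronwall's inequality gives $\int_0^\tau E\,dt\le C\|z(0)\|^2$. So there is $t_1\in(0,\tau/2)$ with $E(t_1)\le C\|z(0)\|^2/\tau$.

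Apply \eqref{eq:static} to $Y(t)$ and $\hat Y=Y(t-h)$, divide by $h$, integrate over $(t_1,t_2)$, and let $h\downarrow0$. Here $E$ is continuous in time, the difference quotients converge in $L^2$ to $Y_t=-q_x$, and $\hat S\to S$ boundedly and in measure. We obtain
\[
E(t_2)-E(t_1)\le\int_{t_1}^{t_2}\!\!\int_0^1\big(-q_x^2-\Phi_Yq_x\big)\,dx\,dt,\qquad |\Phi_Y|\le C(|q|+|q|^3).
\]
Put $I=\int_0^1q_x^2dx$. Since $q(0)=0$, we have $\|q\|_\infty^{5/2}\le\frac52\int|q|^{3/2}|q_x|\,dx\le C(EI)^{1/2}$. Therefore
\[
\int_0^1|q|^3|q_x|\,dx\le C\|q\|_\infty^{3/2}(EI)^{1/2}\le C(EI)^{4/5},
\]
and Young's inequality gives
\[
E(t_2)+\frac12\int_{t_1}^{t_2}I\,dt\le E(t_1)+C\int_{t_1}^{t_2}(E+E^4)\,dt .
\]
If $c_0$ is small, continuity and Gronwall's inequality give $E\le CE(t_1)\le1$ on $[t_1,\tau]$. Hence $\int_{t_1}^\tau I\,dt\le C\|z(0)\|^2/\tau$. Now $\rho^2\le I$ for almost every $t$, and $\rho$ is nonincreasing by \eqref{eq:maxp}. So $\frac\tau2\rho(\tau)^2\le C\|z(0)\|^2/\tau$.

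A general $Y(0)\in\cB$ is an $L^2$ limit of wet profiles in $\cB$. Their solutions at time $\tau$ are uniformly Lipschitz by the bound just proved. They therefore converge uniformly, and the bound passes to the limit.
\end{proof}

\begin{lemma}\label{lem:free}
There are $\rho_0\in(0,Q_0/2]$ and $C_*$ such that, as long as $u=0$, every solution with $\rho(0)\le\rho_0$ satisfies $\rho(t)\le C_*\rho(0)e^{-\lambda_1t}$.
\end{lemma}

\begin{proof}
By \eqref{eq:maxp}, $\rho\le\rho_0$. For small $\rho_0$, \eqref{eq:rem} with $f=z$ gives
\[
\frac12\frac d{dt}\|z\|^2\le-(1-C\rho)\,\fa(z,z)\le-(1-C\rho)\lambda_1\|z\|^2,\qquad C\rho\le\frac12 .
\]
Thus $\|z(t)\|\le C\rho(0)e^{-\lambda_1t/2}$. Lemma \ref{lem:smooth} with $\tau=1$, and \eqref{eq:maxp} for $t\le1$, give the same bound for $\rho(t)$. So $\int\rho\,dt\le C$, and the differential inequality now yields $\|z(t)\|\le C\rho(0)e^{-\lambda_1t}$. A second use of Lemma \ref{lem:smooth} finishes the proof.
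\end{proof}

The next lemma shows that all inputs of size $\eps$ lead to nearly the same state. This is what allows a comparison with the minimal time.

\begin{lemma}\label{lem:close}
For every small $\delta>0$ there are $\eps_0\in(0,\delta)$ and $C_\delta$ with the following property. Let $|u|\le\eps\le\eps_0$, and let $\tilde Y$ be the solution with the same initial depth and input $Q_0$. Then for $t\ge T_1=C_\delta\Theta$,
\[
Y(t)\in\cB,\qquad\|z(t)\|_\infty\le\delta,\qquad\rho(\tilde Y(t))\le\delta,\qquad\|Y(t)-\tilde Y(t)\|\le CT_1\eps .
\]
\end{lemma}

\begin{proof}
Again it suffices to treat strong solutions. By Lemmas \ref{lem:global} and \ref{lem:smooth}, we can choose $\eps_0$ and $C_\delta\ge1$ so that the first three statements hold for $t\ge T_1-1$. For these times, integrating $w_x=\hat\alpha w-\hat\beta p$ from $x=1$ gives
\[
\|w\|_\infty\le C\Big(|w(1)|+\int_0^1(|p|+p^2)\,dx\Big)\le C(D^{1/2}+D).
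\]
Since $w$ is bounded on $\cB$, this implies $\|w\|_\infty\le CD^{1/2}$. The right side of \eqref{eq:diff} is then at most $C\delta D+C\eps D^{1/2}$. For small $\delta$, the function $X=\|w\|^2$ therefore satisfies
\begin{equation}\label{eq:X}
\dot X+c\|w\|_\infty^2\le C\eps^2 .
\end{equation}
For $t\le T_1$, \eqref{eq:contr} gives $\|w\|_{L^1}\le T_1\eps$, so $X\le T_1\eps\|w\|_\infty$. Hence $\dot X\le C\eps^2-cX^2/(T_1\eps)^2$ on $[T_1-1,T_1]$. For a large constant $C'$, the function $C'(T_1\eps)^2/(t-T_1+1)$ satisfies the reverse inequality there, and it is infinite at the left end. So $X(T_1)\le C'(T_1\eps)^2$. After $T_1$, \eqref{eq:X} gives $\dot X\le C\eps^2-cX$, which preserves a bound of this form.
\end{proof}

\subsection{One period of the closed loop}

\begin{lemma}\label{lem:stage}
There is $c_2\ge c_1$ such that, for any stage $[0,4\tau]$ with $\tau\le1/8$, $\kappa\in[0,1]$ and $e^{c_2/\tau}\rho(0)\le1$,
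\[
\rho(4\tau)\le e^{c_2/\tau}\Big(\rho(0)^2+(1-\kappa)\|y\|_{L^2(0,\tau)}\Big).
\]
\end{lemma}

\begin{proof}
Write $r=\rho(0)$ and $G=e^{c_1/\tau}$. By \eqref{eq:maxp}, $\|y\|_{L^2(0,\tau)}\le r$. So $|u|\le Gr$ and $\rho\le Gr$ throughout the stage, and $Gr\le Q_0/2$ if $c_2$ is large.

Let $\bar z$ solve \eqref{eq:lin} with $\bar z(0)=z(0)$, output $\bar y$ and input $\bar u=\cK_\tau\bar y$. Subtract its weak form from \eqref{eq:rem} and test with $\zeta=z-\bar z$. By coercivity,
\begin{equation}\label{eq:err}
\|\zeta(t)\|^2+\int_0^t\|\zeta\|_{H^1}^2ds\le C\int_0^t\big((u-\bar u)^2+\rho^4\big)ds .
\end{equation}
On $(0,\tau)$ both inputs vanish and $\rho\le r$. So \eqref{eq:err} and \eqref{eq:rem} give $\|y-\bar y\|_{L^2(0,\tau)}\le Cr^2$. By Lemma \ref{lem:lin},
\[
|u-\bar u|\le G\big(Cr^2+(1-\kappa)\|y\|_{L^2(0,\tau)}\big),\qquad \bar z(3\tau)=0 .
\]
Using \eqref{eq:err} again,
\[
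\|z(3\tau)\|\le CG^2\big(r^2+(1-\kappa)\|y\|_{L^2(0,\tau)}\big)\le2CG^2r .
\]
For large $c_2$ this gives $\|z(3\tau)\|^2<c_0\tau$. Also $Y(3\tau)\in\cB$ by \eqref{eq:zrho}. Lemma \ref{lem:smooth} on $[3\tau,4\tau]$ now proves the claim, once $c_2$ is so large that $CG^2/\tau\le e^{c_2/\tau}$.
\end{proof}

Put $M_n=e^{c_2/\tau_n}=e^{4c_2n(n+1)}$ and $\Lambda_n=e^{(4c_2+1)(n+2)^2}$. Then $\Lambda_n\ge2^nM_n$. Since $2(n+2)^2-(n+3)^2\ge n(n+1)$, we also have $3M_n\Lambda_{n+1}\le\Lambda_n^2$. Thus, for nonnegative numbers $r_n$ and $r_{n+1}$,
\begin{equation}\label{eq:iter}
\Lambda_nr_n\le1\ \text{ and }\ r_{n+1}\le3M_nr_n^2\quad\Longrightarrow\quad\Lambda_{n+1}r_{n+1}\le\Lambda_nr_n .
\end{equation}
We use this twice: with $\kappa=0$ to show that $m$ controls the state, and with $\kappa=1$ to bring the state to rest.

\begin{lemma}\label{lem:period}
Fix $P\ge3$ with $3C_*M_1\Lambda_1e^{-\lambda_1(P-3)}\le1$, and let $\rho_1=\min\{\rho_0,1/\Lambda_1\}$. If $\rho(0)\le\rho_1$, the closed loop satisfies $\rho(P)\le\rho(0)/2$. If in addition $\rho(0)\le\eps$, then $Y=Y_*$ and $u=0$ for all $t\ge P$.
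\end{lemma}

\begin{proof}
On $[0,P-1]$ the function $\rho$ is nonincreasing, so $m\le\rho(0)$. We first prove the observability inequality
\begin{equation}\label{eq:obs}
\rho(2)\le3M_1m .
\end{equation}
Regard the intervals $[s_n,s_{n+1}]\subset[0,1]$ as stages with $\kappa=0$, and put $r_n=\rho(s_n)$. Suppose that $\rho(1)^2>m$. Then $r_n^2>m$ for all $n$. As long as $\Lambda_nr_n\le1$, Lemma \ref{lem:stage} gives
\[
r_{n+1}\le M_n(r_n^2+2m)\le3M_nr_n^2 .
\]
By \eqref{eq:iter} and induction, $r_n\le1/\Lambda_n\to0$. This contradicts $r_n\ge\rho(1)>0$. Hence $\rho(1)^2\le m$. Lemma \ref{lem:stage} on $[1,3/2]$, again with $\kappa=0$, now gives \eqref{eq:obs}.

By \eqref{eq:obs}, Lemma \ref{lem:free} and the choice of $P$,
\[
\rho(P-1)\le m/\Lambda_1\le m/2 .
\]
Together with \eqref{eq:ubound} and \eqref{eq:maxp}, this gives $\rho(P)\le m/2\le\rho(0)/2$.

Now let $\rho(0)\le\eps$, so that $\min\{\eps,m\}=m$. This time put $r_n=\rho(P-1+s_n)$. We claim that $\Lambda_nr_n\le m$ for all $n$. We have just shown this for $n=1$. If it holds for $n$, then in the $n$th stage
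\[
\|\cK_{\tau_n}y\|_{C^1}\le M_nr_n\le2^{-n}m,
\]
so $\kappa_n=1$. Since $m\le1$, Lemma \ref{lem:stage} gives $r_{n+1}\le M_nr_n^2$, and \eqref{eq:iter} completes the induction. Thus $r_n\to0$, and $Y(P)=Y_*$ by \eqref{eq:zrho} and continuity. In every later period $m=0$ and $u=0$.
\end{proof}

The waiting time serves only to respect the limit \eqref{eq:clip}. If one instead runs the stages $n\ge n_0$ at once, all with $\kappa=1$, the same induction brings every state with $\rho\le1/\Lambda_{n_0}$ to $Y_*$ in time $1/n_0$. So small data can also be brought to rest by output feedback in arbitrarily short time.

\subsection{Proof of Theorem \ref{thm:main}}

Part (a) was shown with \eqref{eq:ubound}. In Lemma \ref{lem:close}, fix $\delta\le\rho_1$ so small that $\delta^2<c_0$ and $C\delta\le\rho_1$, where $C$ is the constant of Lemma \ref{lem:smooth}. This fixes $\eps_0$ and $T_1\le C\Theta$.

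(b) Suppose that $T'\ge T_1$ and that the solution $\tilde Y$ with input $Q_0$ satisfies
\begin{equation}\label{eq:near}
\|\tilde Y(t)-Y_*\|\le C\Theta\eps\qquad\text{for }t\ge T' .
\end{equation}
We show that $T_\eps\le T'+C\Theta$. Take $j$ with $jP\in[T',T'+P)$. By Lemma \ref{lem:close}, the closed loop has $Y(jP)\in\cB$ and $\|z(jP)\|\le\min\{\delta,C\Theta\eps\}$. Since $u=0$ on $[jP,jP+1]$, Lemma \ref{lem:smooth} and \eqref{eq:maxp} give
\[
\rho((j+1)P)\le\min\{\rho_1,C\Theta\eps\}.
\]
By Lemma \ref{lem:period}, $\rho$ is halved in each later period. After at most $C(1+\ln\Theta)$ periods it is at most $\eps$, and the next period brings the channel to the target for good. So $T_\eps\le T'+C\Theta$.

It remains to choose $T'$. Since $\rho(\tilde Y(T_1))\le\rho_0$, Lemma \ref{lem:free} gives \eqref{eq:near} with $T'=T_1+\lambda_1^{-1}\ln(1/\eps)$. This proves the first bound. Next, let some input with $|u|\le\eps$ bring $Y_0$ to $Y_*$ at time $T$, and continue it by $u=0$. Lemma \ref{lem:close}, applied to this input, gives \eqref{eq:near} with $T'=T+T_1$. Taking the infimum over $T$ proves the second bound.

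(c) If $\rho(jP)<\infty$, then $|u|\le m\le\rho(jP)$ in the period that starts at $jP$. So $\rho(t)\le\rho(jP)$ there by \eqref{eq:maxp}, and induction gives $\rho(t)\le\rho(0)$. The second claim follows from \eqref{eq:contr}, since $U\le a$. For the third, suppose the two bounds hold at the start of a period. By \eqref{eq:contr} they persist while $u=0$, and $|y|\le d$ during that time. So $|u|\le m\le d$, and the bounds persist for the whole period.

(d) We use only \eqref{eq:ubound}, which does not depend on the operators $\cK_\tau$. Let $\ell=\limsup_{t\to\infty}|u|$, so that $\ell<Q_0/2$. Apply Lemma \ref{lem:global} from a late initial time, with a bound on $|u|$ arbitrarily close to $\ell$. It shows that the essential upper limit of $|y|$ is at most $\ell$, and that $\limsup\|z\|_\infty\le C\ell$. Now $m$ is computed from $y+\nu$, so \eqref{eq:ubound} gives $\ell\le\frac12(\ell+\|\nu\|_\infty)$. Hence $\ell\le\|\nu\|_\infty$. \qed

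\subsection{Proof of Theorem \ref{thm:lower}}

(a) We treat $Y_0\ge H_a$; the other case is symmetric. Take a small $d\in(0,a-Q_0]$, and consider the solution from $H_{Q_0+d}$ with input $Q_0$. It has $\rho(0)=d$. Its first mode $z_1=\langle z,\phi_1\rangle$ satisfies $z_1(0)\ge cd$, because $\partial_aH_a>0$ and $\phi_1>0$. By \eqref{eq:rem} and Lemma \ref{lem:free},
\[
|\dot z_1+\lambda_1z_1|\le Cd^2e^{-2\lambda_1t},\qquad\text{so}\qquad e^{\lambda_1t}z_1(t)\ge cd-Cd^2\ge cd/2 .
\]
The solution $\tilde Y$ from $Y_0$ with input $Q_0$ lies above this one. Hence
\begin{equation}\label{eq:slow}
\|\tilde Y(t)-Y_*\|\ge\tfrac12cd\,e^{-\lambda_1t}\qquad\text{for all }t\ge0 .
\end{equation}
If an input with $|u|\le\eps$ reaches $Y_*$ at time $T$, then \eqref{eq:near} holds with $T'=T+T_1$, as above. Comparing it with \eqref{eq:slow} at time $T'$ gives $T\ge\lambda_1^{-1}\ln(1/\eps)-T_1-\lambda_1^{-1}\ln(C\Theta/d)$.

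(b) Start from $H_a$ with a Lipschitz input, and let $V=\int_0^1Y\,dx$. By Proposition \ref{prop:wp}(iii), $Q\ge0$. So $Y_x\le S_b$ and $Y(1,t)\le V+S_b$. Therefore $\dot V=U-W(Y(1,t))\ge-W(V+S_b)$, which gives
\[
t\ge\int_{V(t)}^{V(0)}\frac{dv}{1+W(v+S_b)} .
\]
By \eqref{eq:contr} this inequality extends to all inputs. At the arrival time $V(t)=\int_0^1Y_*\,dx$, while $V(0)\to\infty$ as $a\to\infty$. The integral then diverges. \qed

\section{Examples}

For a rectangular section of width $B_0$, Manning's formula makes $K$ proportional to $Y\big(Y/(B_0+2Y)\big)^{2/3}$. Then
\[
\frac{YK'(Y)}{K(Y)}=1+\frac{2B_0}{3(B_0+2Y)}\in\Big(1,\frac53\Big),
\]
so (A1) holds. It also holds for Ch\'ezy's formula and for the wide-channel versions of both. For a weir with $W$ proportional to $(Y-Y_c)_+^{3/2}$, the function $\Theta$ is bounded. One settling time then serves for a dry channel and for a flood of any height. For a linear law, or an orifice law proportional to $(Y-Y_c)_+^{1/2}$, each initial state still settles in finite time, but by Theorem \ref{thm:lower}(b) no controller gives a uniform time.

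We also relate the design to the plant of \cite{HM}. In our units it reads
\[
q_t=D_0q_{xx}-C_0q_x,\qquad z_t+q_x=0,\qquad q(0,t)=u(t),\qquad q(1,t)=bz(1,t).
\]
Put $\alpha=C_0/D_0$ and $\beta=1/D_0$. For a classical solution, define $\bar z$ by $\bar z_x=\alpha\bar z-\beta q$ and $b\bar z(1,t)=q(1,t)$. The function $\psi=\bar z_t+q_x$ satisfies $\psi_x=\alpha\psi$ and $\psi(1,t)=0$, so it vanishes. Thus $(\bar z,q)$ solves \eqref{eq:lin}, and $z-\bar z$ does not depend on time. By Lemma \ref{lem:lin}, a single stage with $\kappa=1$ gives $q\equiv0$ for $t\ge3\tau$. Also $\|z(t)-z(0)\|_\infty\le C\|q(t)-q(0)\|_\infty$, which is the level bound asked for in \cite{HM}. These linear facts are elementary; our contribution is the nonlinear theorem.

\section{Conclusions}

In the nonlinear diffusive wave model, one gauge at the weir and an arbitrarily small adjustment of the inflow are enough to return the channel exactly to its operating point from any bounded initial depth. Constant inflow alone gives exponential convergence, but by \eqref{eq:slow} it never completes the return from the states of Theorem \ref{thm:lower}(a). The feedback completes it without overshoot and, for the usual weir law, within a constant of the minimal time. The controller has memory and infinitely many stages in each period. Exact arrival is proved for an exact model and exact measurements, and Theorem \ref{thm:main}(d) is what we prove otherwise. Channels with varying slope or cross-section, and the inertial terms of the Saint-Venant equations, are not covered.

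\section{Appendix}

We prove Proposition \ref{prop:wp}.

\emph{Comparison and uniqueness.} Let $Y$ be a strong solution. Let $g$ have the regularity of a subsolution, with $g_t+Q[g]_x\le0$, and put $p=Q[g]-Q$. For almost every $t$, consider a component of $\{g>Y\}$ with endpoints $x_1<x_2$. If $g=Y$ at $x_1$, then $g_x\ge Y_x$ there, so $p(x_1)\le0$. Likewise $p(x_2)\ge0$ if $g=Y$ at $x_2$. Summing over the components,
\[
\frac d{dt}\int_0^1(g-Y)_+dx\le-\int_{\{g>Y\}}p_x\,dx\le \mathbf 1_{\{g(0)>Y(0)\}}\,p(0)-\mathbf 1_{\{g(1)>Y(1)\}}\,p(1).
\]
For a subsolution the right side is nonpositive, because $W$ is nondecreasing. Supersolutions are treated symmetrically, which proves (ii). If $g$ is a second strong solution, the right side is at most $p(0)_+-p(1)_+$. This proves (i) and uniqueness.

\emph{One implicit time step.} Choose $a>\sup U$ with $H_a\ge Y_0$. Choose $0<\eta\le\min\{Y_c,\min Y_0\}$ with $\underline a:=K(\eta)\sqrt{S_b}<\inf U$. Given $h>0$, a wet profile $f$ with $\eta\le f\le H_a$, and a value $U^n$ of the input, we solve
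\begin{equation}\label{eq:step}
Q'=\frac{f-Y}{h},\qquad Y'=S_b-S_f(Y,Q),\qquad Q(0)=U^n,\qquad Q(1)=W(Y(1)).
\end{equation}
On the right sides of the two differential equations, first replace $Y$ by its projection onto $[\eta/2,\,1+\max H_a]$. The initial value problem then has a solution on $[0,1]$ that depends continuously on $Y(0)$.

If $Y(0)=H_a(0)$, the solution keeps $Y\ge H_a$ and $Q\le U^n$. Indeed, $Q'\le0$ while $Y\ge H_a$, and $Y'>H_a'$ wherever $Y=H_a$ and $Q<a$. So $Q(1)<a\le W(Y(1))$. If $Y(0)=\eta$, then in the same way $Y\le\eta$ and $Q\ge U^n$, so $Q(1)>0=W(Y(1))$. Some intermediate value of $Y(0)$ therefore gives $Q(1)=W(Y(1))$.

This solution satisfies $\eta\le Y\le H_a$. On a component of $\{Y>H_a\}$ we would have $Q'<0$. But $Q\le a$ at its left end and $Q\ge a$ at its right end, by comparing slopes at a contact point or by the boundary conditions. This is impossible. The set $\{Y<\eta\}$ is excluded in the same way, with $\underline a$ in place of $a$. So the projection is inactive and \eqref{eq:step} is solved.

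\emph{Bounds on the discharge.} Suppose that $Q[f]$, $W(f(1))$ and $U^n$ are at most $a_+$, and that $\{Q>a_+\}$ has a component with endpoints $x_1<x_2$. Then $Q(x_1)=a_+$, so $w=Y-f=-hQ'$ is negative at some $x_0\in(x_1,x_2)$. On this component,
\[
w'=S_f(f,Q[f])-S_f(Y,Q)\le S_f(f,a_+)-S_f(Y,a_+)\le C|w| .
\]
Here and below, $C$ may depend on the data. By Gronwall's inequality, $w<0$ on $[x_0,x_2]$, so $Q$ increases there. This forces $x_2=1$ and $Q(1)>a_+$. But $w(1)<0$ gives $Q(1)=W(Y(1))\le W(f(1))\le a_+$, a contradiction. Hence $Q\le a_+$. Lower bounds are proved symmetrically.

\emph{Passage to the limit.} Starting from $Y_0$, iterate \eqref{eq:step} with $U^n=U(nh)$ and $f=Y^{n-1}$ to obtain $(Y^n,Q^n)$. By the above, $Y^n$, $1/Y^n$, $Q^n$ and $Y^n_x$ are bounded uniformly in $n$ and $h$. Inequality \eqref{eq:static} concerns only a pair of profiles, so we may apply it to $Y^n$ and $Y^{n-1}$:
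\[
E(Y^n)-E(Y^{n-1})\le-h\int_0^1(Q^n_x)^2dx+(U^n-Q_0)(Y^n-Y^{n-1})(0)+Ch\int_0^1|Q^n_x|\,dx .
\]
Sum over $nh\le T$. Since $U$ is Lipschitz, summation by parts bounds the sum of the middle terms. Hence $\sum h\int(Q_x^n)^2dx$ is bounded independently of $h$.

The piecewise linear interpolants of $Y^n$ are thus bounded in $H^1_tL^2_x\cap L^\infty_tW^{1,\infty}_x$, and a subsequence converges uniformly to some $Y$. The piecewise constant interpolants have the same limit, and they are bounded in $L^2_tH^2_x$ by \eqref{eq:mom}. By interpolation their $x$-derivatives converge in $L^2$. So the discharges converge to $Q[Y]$ in measure and weakly in $L^2_tH^1_x$. Equations \eqref{eq:mass} and \eqref{eq:bc} pass to the limit, and $Y$ is a strong solution. The bounds on the discharge also pass to the limit at each time, which proves the first claim in (iii). Restarting at time $s$ and using uniqueness gives \eqref{eq:maxp}. \qed

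\begin{thebibliography}{99}

\bibitem{HM} M. Huo and S. Malek, ``Backstepping feedback control of open channel flow,'' arXiv:1410.8147, 2014.

\bibitem{Rabbani} T. S. Rabbani, F. Di Meglio, X. Litrico, and A. M. Bayen, ``Feed-forward control of open channel flow using differential flatness,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 18, 2010.

\bibitem{CN} J.-M. Coron and H.-M. Nguyen, ``Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach,'' \emph{Arch. Ration. Mech. Anal.}, vol. 225, 2017.

\bibitem{SKV} D. Steeves, M. Krstic, and R. Vazquez, ``Prescribed-time $H^1$-stabilization of reaction-diffusion equations by means of output feedback,'' in \emph{Proc. European Control Conference}, 2019.

\bibitem{XXZ} S. Xiang, Y. Xiao, and C. Zhang, ``Quantitative rapid boundary stabilization via modal decomposition and its application to the Allen--Cahn equation,'' arXiv:2607.03031, 2026.

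\bibitem{CX} J.-M. Coron and S. Xiang, ``Small-time global stabilization of the viscous Burgers equation with three scalar controls,'' \emph{J. Math. Pures Appl.}, vol. 151, 2021.

\bibitem{BMWK} M. C. Belhadjoudja, M. Maghenem, E. Witrant, and M. Krstic, ``Boundary stabilization of quasilinear parabolic PDEs that blow up in open loop for arbitrarily small initial conditions,'' arXiv:2505.10935, 2025.

\bibitem{FR} H. O. Fattorini and D. L. Russell, ``Exact controllability theorems for linear parabolic equations in one space dimension,'' \emph{Arch. Ration. Mech. Anal.}, vol. 43, 1971.

\bibitem{CMV} P. Cannarsa, P. Martinez, and J. Vancostenoble, ``Precise estimates for biorthogonal families under asymptotic gap conditions,'' \emph{Discrete Contin. Dyn. Syst. Ser. S}, vol. 13, 2020; arXiv:1706.02435.

\bibitem{LTT} Y. Liu, T. Takahashi, and M. Tucsnak, ``Single input controllability of a simplified fluid-structure interaction model,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 19, 2013.

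\bibitem{Marbach} F. Marbach, ``Time-iteration methods for controllability,'' arXiv:2602.19272, 2026.

\bibitem{PZ} D. Pighin and E. Zuazua, ``Controllability under positivity constraints of semilinear heat equations,'' arXiv:1711.07678, 2017.

\bibitem{NC} M. R. Nu\~nez-Ch\'avez, ``Controllability under positive constraints for quasilinear parabolic PDEs,'' arXiv:1912.01486, 2019.

\bibitem{CL} M. G. Crandall and T. M. Liggett, ``Generation of semi-groups of nonlinear transformations on general Banach spaces,'' \emph{Amer. J. Math.}, vol. 93, 1971.

\bibitem{ASD} R. Alonso, M. Santillana, and C. Dawson, ``On the diffusive wave approximation of the shallow water equations,'' \emph{European J. Appl. Math.}, vol. 19, 2008.

\bibitem{BDV} V. B\"ogelein, N. Dietrich, and M. Vestberg, ``Existence of solutions to a diffusive shallow medium equation,'' arXiv:2001.07942, 2020.

\bibitem{CH} R. Courant and D. Hilbert, \emph{Methods of Mathematical Physics}, vol. I. Interscience, 1953.

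\end{thebibliography}

\end{document}
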